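# Kernel Regression on Ranks When the Transformation Is Chosen after Seeing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $q$ covariates is transformed by its empirical CDF and then by a smooth increasing function, and a kernel regression estimate is computed at one point. This paper studies the supremum $M_n$ of the standardized stochastic error over all such transformations, with the effective sample size $m$ prescribed. It is assumed that the errors are IID, continuous and sub-Gaussian, that the copula density of the covariates is bounded away from zero and infinity, and that $(\log n)^{q+1}\le m=o(n)$.

Let $L=\log(n/m)$. For $q=1$ and a continuous unimodal kernel, $M_n-\sqrt L$ converges in distribution to $N(0,3/4)$, whereas $M_n$ is bounded in probability for the $m$-nearest-neighbor rule. For $q\ge2$ the comparison is reversed. The Gaussian kernel gives the order $\sqrt L$ in every fixed dimension. The Euclidean nearest-neighbor rule gives the order $\sqrt L(\log m)^{3/4}$ when $q=2$, which is $(\log n)^{5/4}$ if $m$ is a power of $n$. For $q\ge3$ its order is shown to lie between this and $\sqrt L\log m$.

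**Keywords:** kernel regression estimator, empirical CDF, data-dependent transformation, nearest neighbors, up-right matching

## 1 Introduction, Literature Review and Objectives

Suppose that
$$Y_i=f(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $Z_i=(Z_{i1},\dots,Z_{iq})$ are IID with marginal CDF's $F_1,\dots,F_q$, and the errors have mean zero and variance one. Suppose that $\lambda_1,\dots,\lambda_q$ are smooth functions on the real line with positive derivatives. To estimate $f(z_0)$, let $\hat F_j$ be the empirical CDF of the $j$-th covariate and let $\hat u_j=\hat F_j(z_{0j})+1/(2n)$. The half step avoids ties. The kernel estimator based on the transformed data is
$$\hat f(z_0)=\frac{\sum_i w_iY_i}{\sum_i w_i},\qquad w_i=K\Big(\sum_{j=1}^q\frac{[\lambda_j(\hat F_j(Z_{ij}))-\lambda_j(\hat u_j)]^2}{h^2}\Big),\tag{1}$$
where $K$ is nonincreasing, $K(0)=1$ and $K(\infty)=0$. The choices $K(s)=e^{-s}$, $(1-s)_+$ and $1\{s\le1\}$ give the Gaussian, Epanechnikov and uniform kernels. The standardized stochastic error is
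$$T(\lambda,h)=\frac{\sum_i w_i\varepsilon_i}{(\sum_i w_i^2)^{1/2}}.$$
For constant $f$, this is the usual $z$-statistic for $f(z_0)$.

Kernel regression on the ranks of one covariate goes back to Yang (1981) [16] and Stute (1984) [14]. Huang (2012) [9] inserted a further smooth function $\lambda$ and showed that the estimator has the same limit distribution as its counterpart based on the true CDF. In [9], $\lambda$ is fixed, and no rule for selecting it is given. Ranks carry no natural scale, so an analyst may try percentiles, normal scores, logits and many other choices. This raises the question of how large a statistic can be produced by the choice of $\lambda$ alone.

To separate this question from the choice of bandwidth, we prescribe the effective sample size $\sum_iw_i^2=m$ and consider
$$M_n=\sup\Big\{T(\lambda,h):\ \sum_{i=1}^n w_i^2=m\Big\}.\tag{2}$$
No common bound is imposed on the derivatives of the $\lambda_j$. For the uniform kernel, the constraint turns (1) into the Euclidean $m$-nearest-neighbor rule on the transformed scale. For each fixed $\lambda$, Lindeberg's theorem gives $T\to N(0,1)$ in distribution as $m\to\infty$.

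The closest earlier work is Armstrong and Kolesár (2018) [2]. They maximize over $h\in[\underline h,\bar h]$ on a fixed scale and obtain critical values of order $\sqrt{\log\log(\bar h/\underline h)}$. Einmahl and Mason (2005) [6] give rates that are uniform in the bandwidth. Mammen, Rothe and Schienle (2012) [11] allow an estimated transformation that converges to a fixed one. None of these results covers (2).

The weights in (1) are monotone in each orthant around $z_0$, so one could try to bound (2) by the supremum over all monotone weights. For a lattice design and normal errors, Han, Wang, Chatterjee and Samworth (2019) [8] place the mean square of that supremum between $\log^2n$ and $\log^8n$ when $q=2$. When $q\ge3$ it is $n^{1-2/q}$ up to logarithms.

This study shows that $M_n$ is at most of order $(\log n)^{3/2}$ in every fixed dimension, for the kernels considered below. For the Gaussian, Epanechnikov and uniform kernels, the limit distribution is found when $q=1$ and the exact order is found when $q=2$. Among these three, the uniform kernel is the least affected by the choice of scale when there is one covariate, and the most affected when there are two or more.

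## 2 Approach and Main Results

Write $w_i=K(\sum_ja_{ij})$, where $a_{ij}$ is the $j$-th term of the sum in (1). Any finite increasing sequence can be interpolated by a smooth function with positive derivative. Hence the possible arrays $(a_{ij})$ are exactly the positive arrays in which $a_{ij}$ increases strictly as $Z_{ij}$ moves away from $z_{0j}$ on either side.

For $q=1$ this makes (2) a problem about concave majorants of random walks. The limit theorem needed is an adaptation of the one in Groeneboom and Pyke (1983) [7]. For $q\ge2$ and convex $K$, a differential inequality shows that order $\log(n/m)$ steps on each axis suffice to approximate the weights to a fixed relative accuracy.

For the uniform kernel with $q=2$, every staircase region is a Euclidean neighborhood on some scale. A staircase containing $m$ points can cross order $\log(n/m)$ rectangles and be optimized in each one separately. The gain in one rectangle is given by the up-right matching theorem of Shor (1986) [13] and Leighton and Shor (1989) [10], which is the source of the exponent $3/4$. For $q\ge3$ the neighborhoods are much more restricted than general staircases. This is quantified by bounding the probability that random points lie on a level set of an additive increasing function.

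The following assumptions are used throughout.

- The $\varepsilon_i$ are IID and independent of the $Z_i$. Their distribution is continuous and sub-Gaussian, with mean zero and variance one.
- Each $F_j$ is continuous and $0<F_j(z_{0j})<1$.
- The copula of $Z_1$ has a density that is bounded away from zero and infinity. This is automatic when $q=1$.
- $q$ is fixed, and $m=m_n$ is an integer with $m\ge(\log n)^{q+1}$ and $m/n\to0$.

Let $L=\log(n/m)$. The positive constants $c$ and $C$ may change from line to line. They may depend on $q$, $K$, $z_0$ and the distributions, but not on $n$ or $m$. We write $M_n\gtrsim r_n$ if $P(M_n\ge cr_n)\to1$, and $M_n\lesssim r_n$ if $E\max(M_n,0)\le Cr_n$ for large $n$. If both hold, we write $M_n\asymp r_n$.

**Theorem 1.** *Suppose that the above assumptions hold with $q=1$.*

*(i) If $K$ is continuous, then $M_n-\sqrt L$ converges in distribution to $N(0,3/4)$.*

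*(ii) For the uniform kernel, $M_n$ converges in distribution to $\max_{0\le t\le1}[W(t)+W'(1-t)]$, where $W$ and $W'$ are independent standard Brownian motions.*

**Theorem 2.** *Suppose that the above assumptions hold with $q\ge2$, and that $K$ is convex and Lipschitz with $K(s)\le Ce^{-cs}$. Then*
$$\sqrt L\lesssim M_n\lesssim\sqrt{L\log L}.$$
*Moreover, $M_n\asymp\sqrt L$ for the Gaussian kernel with any $q$, and for the Epanechnikov kernel with $q=2$.*

**Theorem 3.** *Suppose that the above assumptions hold and that the kernel is uniform. If $q=2$, then*
$$M_n\asymp\sqrt L\,(\log m)^{3/4}.$$
*If $q\ge3$, then $\sqrt L\,(\log m)^{3/4}\lesssim M_n\lesssim\sqrt L\,\log m$.*

The proofs use the following standard count for hyperplane arrangements.

**(A)** For $H$ affine functions $\ell_1,\dots,\ell_H$ on a space of dimension $D$, the vector $(1\{\ell_r\le0\})_{r\le H}$ takes at most $\sum_{l\le D}\binom Hl$ values. This is at most $(H+1)^D$, and at most $(eH/D)^D$ if $H\ge D$.

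## 3 Proof of Theorem 1

We condition on the $Z_i$. Almost surely, each side of $z_0$ contains a number of observations of order $n$. On each side, list the observations from nearest to farthest.

For the uniform kernel, the possible neighborhoods consist of the first $r$ observations on one side and the first $m-r$ on the other, for $0\le r\le m$. Part (ii) therefore follows from Donsker's theorem. For part (i), Section 3.1 bounds $M_n$ from both sides, and Section 3.2 shows that the two bounds have the same limit distribution.

### 3.1 Reduction to concave majorants

Let $\mathcal P$ be the polytope of vectors in $[0,1]^n$ that are nonincreasing on each side. All weight vectors lie in $\mathcal P$. Since $K$ is continuous, every interior point of $\mathcal P$ is a weight vector.

If $w\in\mathcal P$ and $\|w\|^2=m$, every ball around $w$ contains interior points of smaller norm and of larger norm. By convexity it contains one of equal norm. Thus the supremum in (2) may be taken over all $w\in\mathcal P$ with $\|w\|^2=m$.

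On a side with $N$ observations, let $S_0=0,S_1,\dots,S_N$ be the partial sums of the errors. Let $\theta_1\ge\dots\ge\theta_N$ be the slopes of their least concave majorant. Join the slopes from the two sides into one vector $\theta$. Summation by parts gives
$$\langle w,\varepsilon\rangle\le\langle w,\theta\rangle\qquad(w\in\mathcal P),$$
with equality if $w$ is constant on each face of the two majorants.

For $\tau>0$, put $\theta^\tau=\min(\theta_+,\tau)$ and $V(\tau)=\|\theta^\tau\|^2$. Let $\tau_1=m^{-1/2}$ and $\tau_2=(L/m)^{1/2}$. If $V(\tau_1)\ge1$, then $\sqrt m\,\theta^{\tau_1}/\|\theta^{\tau_1}\|$ belongs to $\mathcal P$. Also, $\theta\le\theta^{\tau_2}+(\theta-\tau_2)_+$. Hence, when $V(\tau_1)\ge1$,
$$\sqrt{V(\tau_1)}\le M_n\le\sqrt{V(\tau_2)}+m^{-1/2}\sum_i(\theta_i-\tau_2)_+.\tag{3}$$

### 3.2 Limit distribution of $V(\tau)$

We use two known results.

- For a walk with $N$ IID continuous increments, the face lengths of the concave majorant are distributed as the cycle lengths of a uniform permutation of $N$ objects. The unordered collection of faces is obtained by giving each length $l$ an independent increment distributed as $S_l$. See Abramson and Pitman (2011) [1]. In particular, the expected number of faces of length $l$ is $1/l$.
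- If $b/N\to0$, the numbers of cycles of lengths $l=1,\dots,b$ approach independent Poisson$(1/l)$ variables, jointly in total variation. See Arratia and Tavaré (1992) [3].

Since $E|S_l|^3\le Cl^{3/2}$, the first result gives
$$E\sum_i(\theta_i-\tau_2)_+\le2\sum_{l\ge1}\frac{E(S_l-l\tau_2)_+}{l}\le C\sum_{l\ge1}l^{-1/2}\min\Big(1,\frac1{l\tau_2^2}\Big)\le\frac C{\tau_2}.$$
So the last term in (3) is $O_p(L^{-1/2})$.

Fix $\tau\in\{\tau_1,\tau_2\}$ and one side, and put $l_0=\tau^{-2}$ and $b=\lfloor N/L\rfloor$. A face of length $l$ contributes to $V(\tau)$ a copy of
$$\psi_l=\min\{(S_l)_+^2/l,\ l/l_0\}.$$
Faces longer than $b$ contribute $O(\log L)$ in expectation. By the second result, the remaining contribution may be replaced by a compound Poisson variable whose $r$-th cumulant is $\sum_{l\le b}E\psi_l^r/l$.

Let $r\le3$ and let $\zeta$ be standard normal. The terms with $l\le l_0$ sum to at most one. For $l>l_0$, the Berry–Esseen theorem and the sub-Gaussian tails of $S_l/\sqrt l$ give
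$$|E\psi_l^r-E\zeta_+^{2r}|\le C(l_0/l+l^{-1/4}).$$
Since $\log(b/l_0)=L+O(\log L)$, the $r$-th cumulant is $L\,E\zeta_+^{2r}+O(\log L)$.

Now $E\zeta_+^2=1/2$ and $E\zeta_+^4=3/2$, and the two sides are independent. The third cumulant is $O(L)$, so expanding the logarithm of the characteristic function shows that $(V(\tau)-L)/\sqrt{3L}\to N(0,1)$ in distribution. Therefore $\sqrt{V(\tau)}-\sqrt L\to N(0,3/4)$ for both values of $\tau$. Part (i) follows from (3). ∎

## 4 Proof of Theorem 2

For the lower bound, take $\lambda_j(u)=\eta u$ for $j\ge2$, adjust $h$ to meet the constraint, and let $\eta\to0$. The weights converge to those based on the first covariate alone. Thus $M_n$ is at least its one-covariate version, and Theorem 1(i) applies.

For the upper bounds, Section 4.1 replaces the sample constraint by an integral constraint. Section 4.2 bounds the bracketing numbers of the resulting class, and Section 4.3 applies a maximal inequality.

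### 4.1 Reduction to one orthant

Fix one of the $2^q$ orthants with vertex $z_0$. If $Z_i$ lies in it, let $X_{ij}$ be $|F_j(Z_{ij})-F_j(z_{0j})|$ rescaled to have range $[0,1]$. Otherwise let $X_i$ be an extra point at which all functions vanish. On $[0,1]^q$, $X_i$ has a sub-probability density between $\kappa^{-1}$ and $\kappa$ for some constant $\kappa\ge1$.

Let $\mathcal W$ be the class of functions
$$w(x)=K\Big(\sum_ja_j(x_j)\Big),\qquad a_j:[0,1]\to[0,\infty]\text{ nondecreasing}.$$
Then $\sqrt m\max(M_n,0)$ is at most the sum, over the orthants, of
$$\Psi=\sup\Big\{\sum_i\varepsilon_iw(X_i):\ w\in\mathcal W,\ \sum_iw(X_i)^2\le m\Big\}.$$

Let $J=\lceil\log_2(n/m)\rceil$, which is of order $L$. Divide each axis into $I_0=[0,2^{-J}]$ and $I_k=(2^{k-1-J},2^{k-J}]$ for $1\le k\le J$. Products of these intervals are called *cells*. A cell $Q$ has volume $|Q|$ and lower corner $x_Q$, and contains $N(Q)$ sample points.

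**Lemma 1.** *For any nonincreasing $K$ with values in $[0,1]$, there is an event $\Omega$, determined by the cell counts, with $P(\Omega^c)\le1/n$ and the following property. On $\Omega$, every $w\in\mathcal W$ with $\sum_iw(X_i)^2\le m$ satisfies*
$$\sum_Q\,[\,n|Q|+N(Q)\,]\,w(x_Q)^2\le Cm.$$

*Proof.* By Bernstein's inequality, with probability at least $1-1/n$ all cells satisfy
$$N(Q)\le C(n|Q|+\log n),\qquad n|Q|\le C(N(Q)+\log n).$$
The cells having $I_0$ as a factor have total volume at most $qm/n$. Every other cell $Q$ has a neighbor $Q^-$ with upper corner $x_Q$, and the map $Q\mapsto Q^-$ is one-to-one. Since $|Q|\le2^q|Q^-|$ and $w\ge w(x_Q)$ on $Q^-$,
$$n|Q|\,w(x_Q)^2\le C\sum_{X_i\in Q^-}w(X_i)^2+C\log n.$$
Sum over the cells and use $(J+1)^q\log n\le Cm$. ∎

Because $\Psi\le\sqrt m\|\varepsilon\|$, we have $E[\Psi1_{\Omega^c}]\le1$, so $\Omega^c$ can be ignored. On $\Omega$, only functions in
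$$\mathcal W_\sigma=\{w\in\mathcal W:\|w\|\le\sigma\},\qquad\sigma^2=Cm/n,$$
enter the supremum. Here and below, the norm of a function is its Lebesgue $L^2$ norm. Note that $\log(1/\sigma)$ is of order $L$.

### 4.2 Bracketing numbers

**Lemma 2.** *Let $K$ be as in Theorem 2. Put $\mathcal L=L$ for the Gaussian kernel and for the Epanechnikov kernel with $q=2$, and put $\mathcal L=L\log L$ otherwise. For $0<\delta\le1$, the class $\mathcal W_\sigma$ can be covered by*
$$\exp\{C\mathcal L\,\delta^{-1}\log^2(e/\delta)\}$$
*brackets of $L^2$ width $C\delta\sigma$, whose endpoints take values in $[0,1]$.*

*Proof.* We construct upper and lower approximations to $w\in\mathcal W_\sigma$ and count them. They are clipped to $[0,1]$ at the end.

*Step 1: rounding the $a_j$.* Fix $j$ and let $b=\sum_{l\ne j}a_l$, a function of the other coordinates. With $K'$ denoting the right derivative, put
$$W_t=K(t+b),\qquad G(t)=\|W_t\|^2,\qquad v(t)=\|K'(t+b)\|,\qquad g(t)=\sigma^2-G'(t).$$
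Convexity gives $d(KK')=K'^2\,dt+K\,dK'\ge K'^2\,dt$. Hence $g$ is nonincreasing, $\sigma^2\le g\le C$, and $-g'\ge2v^2$ almost everywhere.

Choose $t_*\le CL$ with $K(t_*)\le\sigma$. Then
$$\int_0^{t_*}\frac{v\,dt}{\sqrt G+\sigma}\le\int_0^{t_*}\Big(\frac{v^2}g+\frac g{G+\sigma^2}\Big)dt\le\log\frac C{\sigma^2}+t_*+\log\frac{1+\sigma^2}{\sigma^2}\le CL.\tag{4}$$
Convexity also gives $v(t)\le|K'(t)|$, so the same integral over $[t_*,\infty)$ is at most one.

We can therefore choose $0=t_0<\dots<t_d=\infty$ with $d\le CL/\delta$, such that the integral over each subinterval is at most $\delta/2$. Minkowski's inequality gives $\|W_{t_k}-W_{t_{k+1}}\|\le(\delta/2)(\|W_{t_k}\|+\sigma)$, and consequently
$$\|W_{t_k}-W_{t_{k+1}}\|\le\delta(\|W_{t_{k+1}}\|+\sigma).$$
Integrating over $x_j$ shows that rounding $a_j$ up or down to these values changes $w$ by at most $\delta(\|w\|+\sigma)$.

Do this successively for $j=1,\dots,q$, always rounding in the same direction. The two directions give an upper and a lower approximation in $\mathcal W$. Each is within $C\delta\sigma$ of $w$, and each of its $a_j$ takes at most $CL/\delta$ values.

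*Step 2: rounding the jump locations.* Now let $w$ denote either approximation, and extend it by setting $a_j=\infty$ on $(1,\infty)$. Consider the grid
$$\sigma^2[(1+\delta^2)^r-1],\qquad r=0,1,\dots.$$
It has at most $CL/\delta^2$ points in $[0,3]$. The map $\phi(x)=(1+\delta^2)x+\delta^2\sigma^2$ sends each grid point to the next.

Let $\overline w(x)$ be the value of $w$ after each coordinate of $x$ is rounded down to the grid. Let $\underline w=\overline w\circ\phi$, with $\phi$ applied to each coordinate. Then $\underline w\le w\le\overline w$. A change of variables gives
$$\|\overline w\|^2\le(1+\delta^2)^q\|\underline w\|^2+C\delta^2\sigma^2,$$
so $\|\overline w-\underline w\|^2\le\|\overline w\|^2-\|\underline w\|^2\le C\delta^2\sigma^2$.

Replace the upper approximation by its $\overline w$ and the lower one by its $\underline w$. All jumps now lie on the grid. The number of monotone sequences of at most $CL/\delta$ grid points in $[0,3]$ is at most
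$$\exp\{CL\delta^{-1}\log(e/\delta)\}.\tag{5}$$

*Step 3: rounding the heights.* Fix the jump locations. They divide the cube into $P\le(CL/\delta)^q$ boxes $B$. On each box the approximation has a constant value $w_B$, and $w_B|B|^{1/2}\le C\sigma$.

Locate each $w_B|B|^{1/2}$ in a half-open interval between consecutive multiples of $\delta\sigma/\sqrt P$. Using the upper or the lower endpoints changes the function by at most $\delta\sigma$. The outcome is determined by comparing each of the $P$ sums $\sum_ja_j$ with at most $C\sqrt P/\delta$ thresholds. These sums are linear in at most $CL/\delta$ parameters. By (A), there are at most $\exp\{CL\delta^{-1}\log(L/\delta)\}$ outcomes. Together with (5), this proves the general bound.

*The Gaussian kernel.* In Step 1, use instead the fixed values $0,\delta,\dots,d\delta,\infty$, where $d=\lceil\delta^{-1}\log(1/(\delta\sigma))\rceil$. Each rounding changes $w$ pointwise by at most $C\delta w+\delta\sigma$. After Step 2, each $a_j$ is a monotone map from the grid to this fixed set. There are at most $\exp\{CL\delta^{-1}\log^2(e/\delta)\}$ such maps, and Step 3 is not needed.

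*The Epanechnikov kernel with $q=2$.* Here
$$w(x)=\int_0^11\{a_1(x_1)\le t,\ a_2(x_2)\le1-t\}\,dt.$$
After Step 2, this gives $w=\sum_{i=1}^r\beta_ie_i$ with $r\le CL/\delta$, $\beta_i\ge0$ and $e_i=1_{R_i}/|R_i|^{1/2}$. The $R_i$ are distinct nonempty grid rectangles with a corner at the origin. Their widths are nondecreasing and their heights are nonincreasing, so the number of possible sequences is bounded as in (5).

Consecutive positive grid points have ratio at least $1+\delta^2$. Therefore
$$0\le\langle e_i,e_k\rangle\le(1+\delta^2)^{-|i-k|/2}.$$
It follows that $\sum\beta_i^2\le C\sigma^2$ and $\|\sum e_i\|\le C\sqrt r/\delta$. In place of Step 3, round the $\beta_i$ up or down to multiples of $\delta^2\sigma/\sqrt r$. This changes $w$ by at most $C\delta\sigma$. The integer multipliers sum to at most $Cr/\delta^2$, so there are at most $(C/\delta^2)^r$ choices. ∎

### 4.3 Completion of the proof

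We use Lemma 3.4.3 of van der Vaart and Wellner (1996) [15]. For a function $\varphi$ of one observation, write $\|\varphi\|_B^2=2E(e^{|\varphi|}-1-|\varphi|)$. If all members of a class satisfy $\|\varphi\|_B\le\rho$, then the expected supremum of their centered sums over $n$ IID observations is at most
$$C(\sqrt n\,I+I^2/\rho^2),\qquad I=\int_0^\rho\sqrt{1+\log N_{[\,]}(t,\|\cdot\|_B)}\,dt,$$
where $N_{[\,]}$ is the bracketing number.

Apply this to the mean-zero functions $\varepsilon w(X)$ with $w\in\mathcal W_\sigma$. A bracket $[l,u]$ for $w$ gives a bracket of width $|\varepsilon|(u-l)$ for $\varepsilon w$, and
$$\big\||\varepsilon|(u-l)\big\|_B^2\le\kappa\,E(\varepsilon^2e^{|\varepsilon|})\,\|u-l\|^2.$$
We may thus take $\rho=C\sigma$, and Lemma 2 gives $I\le C\sigma\sqrt{\mathcal L}$. Since $\mathcal L\le m$,
$$E\Psi\le C(\sqrt{m\mathcal L}+\mathcal L)\le C\sqrt{m\mathcal L}.$$
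Summing over the orthants proves the theorem. ∎

## 5 Proof of Theorem 3

We keep the notation of Section 4.1. Now $\mathcal W$ consists of the indicators of the sets $\{x:\sum_ja_j(x_j)\le1\}$. Denote this class of sets by $\mathcal A$, and write $S(A)=\sum_i\varepsilon_i1_A(X_i)$. A set is a *lower set* if, whenever it contains $x$, it contains every point of the domain that is coordinatewise at most $x$. All members of $\mathcal A$ are lower sets.

Replacing $a_j(x_j)$ by
$$(1-\eta)\min(a_j(x_j),2)+\eta^2x_j\tag{6}$$
for small $\eta>0$ does not change which sample points belong to the set. After this replacement, the $a_j$ are finite and strictly increasing, and no sample point has sum exactly one.

Section 5.1 collects two tools. Section 5.2 proves the lower bound, and Sections 5.3 and 5.4 prove the upper bounds.

### 5.1 Suprema over classes of sets

Let $\Phi$ be the supremum of $S(A)$ over a fixed class of sets, based on $N$ independent points. Its $i$-th Doob martingale difference is at most $|\varepsilon_i|+E|\varepsilon_i|$ in absolute value, and is therefore conditionally sub-Gaussian. Hence $Ee^{t(\Phi-E\Phi)}\le e^{CNt^2}$ for all $t$. For $R$ such suprema, each involving at most $N$ points, it follows that
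$$\operatorname{Var}\Phi_r\le CN,\qquad E\max_{r\le R}\Phi_r\le\max_{r\le R}E\Phi_r+C\sqrt{N\log R}.\tag{7}$$

The second tool is the up-right matching theorem, with the lower bound from [13] and the upper bound from [10]. By Hall's marriage theorem it has the following form. If $V_1,\dots,V_N$ are IID uniform on a square and $\xi_1,\dots,\xi_N$ are independent random signs, then
$$c\sqrt N\log^{3/4}(N+1)\le E\max_{A\text{ lower}}\sum_i\xi_i1_A(V_i)\le C\sqrt N\log^{3/4}(N+1).\tag{8}$$

**Lemma 3.** *The bounds (8) remain valid when the $\xi_i$ are replaced by the $\varepsilon_i$, and the $V_i$ have a density on a rectangle whose supremum is at most $\kappa^2$ times its infimum.*

*Proof.* First keep the points uniform. Let $\xi_i$ be the sign of $\varepsilon_i$ minus its median. Then $E(\varepsilon_i\mid\xi_i)=c\xi_i$ with $c>0$, and Jensen's inequality gives the lower bound.

For the upper bound, Jensen's inequality allows us to replace $\varepsilon_i$ by $\varepsilon_i-\varepsilon_i'$, where $\varepsilon_i'$ is an independent copy. This difference is an independent sign times $\int_0^\infty1\{|\varepsilon_i-\varepsilon_i'|>t\}\,dt$. Applying (8) to the points retained at each level $t$ gives the bound
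$$C\sqrt N\log^{3/4}(N+1)\int_0^\infty P(|\varepsilon_1-\varepsilon_1'|>t)^{1/2}\,dt,$$
and the integral is finite.

Now let $e_p(N)$ be the expected maximum for a density $p$. By Jensen's inequality, deleting points without looking at their errors cannot increase it. If $p\le\kappa^2p'$, rejection sampling from $\lceil2\kappa^2N\rceil$ points with density $p'$ yields at least $N$ points with density $p$, with probability at least $1/2$. Hence $e_p(N)\le2e_{p'}(\lceil2\kappa^2N\rceil)$. Apply this in both directions between the given density and the uniform one. Bounded values of $N$ are covered by $e_p(N)\ge E(\varepsilon_1)_+>0$. ∎

### 5.2 Lower bound for $q\ge2$

In this subsection, $X_i$ is formed from the first two covariates and their positive quadrant.

*Every lower set is a neighborhood.* Given a lower set $A\subset[0,1]^2$, let $\varphi(x)$ be the largest second coordinate among the sample points in $A$ whose first coordinate is at least $x$. Put $\varphi(x)=0$ if there are none. Then $\varphi$ is nonincreasing, and a sample point $(x,y)$ lies in $A$ exactly when
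$$[1-\varphi(x)]+y\le1.$$
Apply (6) to these two summands. Take $a_{ij}>1$ on the negative sides of the first two axes, and take $a_{ij}$ sufficiently small for $j\ge3$. The resulting array comes from a transformation, and it selects exactly the sample points in $A$.

*Construction of the set.* Let $J'=\lfloor J/2\rfloor$ and $\alpha=m/(4\kappa nJ)$. For $1\le k\le J'$, put
$$R_k=[0,2^{-k}]\times[0,\alpha2^k],\qquad Q_k=(2^{-k-1},2^{-k}]\times(\alpha2^{k-1},\alpha2^k].$$
Thus $Q_k$ is the upper right quarter of $R_k$, and it meets no other $R_l$. Let $B=\bigcup_k(R_k\setminus Q_k)$. For arbitrary lower subsets $A_k$ of the rectangles $Q_k$, the union $B\cup\bigcup_kA_k$ is a lower set.

The strip $[0,2^{-J'-1}]\times[0,1]$ meets no $Q_k$. By binomial tail bounds, the following hold with probability tending to one:

- $\bigcup_kR_k$ contains at most $m$ points;
- each $Q_k$ contains at least $cm/J$ points;
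- the strip contains at least $m$ points.

Condition on which points lie in each of these regions. Choose $A_k$ to maximize $S$ among the lower subsets of $Q_k$. Lemma 3, the variance bound in (7), and $m/J\ge c\sqrt m$ give
$$\sum_kS(A_k)\ge c\sqrt{mJ}\,(\log m)^{3/4}-O_p(\sqrt m).$$
Also, $S(B)=O_p(\sqrt m)$.

Finally, add $[0,t]\times[0,1]$ to the union, increasing $t$ until the set contains exactly $m$ points. It remains a lower set. The added points form an initial segment, of length at most $m$, of the points in the strip outside $B$, ordered by first coordinate. This list does not depend on the errors, so Doob's inequality bounds the added sum by $O_p(\sqrt m)$. Dividing by $\sqrt m$ gives $M_n\gtrsim\sqrt L(\log m)^{3/4}$.

### 5.3 Upper bound for $q=2$

Condition on the cell memberships of all observations, and suppose that $\Omega$ holds. The points remain independent.

For $A\in\mathcal A$, let $\mathcal C(A)$ be the union of the cells whose lower corner lies in $A$. Let $\mathcal I(A)$ be the union of the cells whose upper corner lies in $A$. Then $\mathcal I(A)\subset A\subset\mathcal C(A)$. If $A$ contains at most $m$ points, Lemma 1 shows that $\mathcal C(A)$ contains at most $Cm$ points.

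Both unions correspond to lower sets of the index grid $\{0,\dots,J\}^2$. So there are at most $16^{J+1}$ possible pairs $(\mathcal C,\mathcal I)$. If two cells on the same increasing diagonal belong to $\mathcal C$, the lower one belongs to $\mathcal I$. Hence $\mathcal C\setminus\mathcal I$ consists of at most $2J+1$ cells.

Fix a pair for which $\mathcal C$ contains at most $Cm$ points, and let $\Phi$ be the supremum of $S(A)$ over the sets having this pair. Since $ES(\mathcal I)=0$, Lemma 3 and the Cauchy–Schwarz inequality give
$$E\Phi\le C\sum_{Q\subset\mathcal C\setminus\mathcal I}\sqrt{N(Q)}\,\log^{3/4}(N(Q)+1)\le C\sqrt{mJ}\,(\log m)^{3/4}.$$
By (7), maximizing over the pairs adds at most $C\sqrt{mJ}$. Thus $E\Psi\le C\sqrt{mL}(\log m)^{3/4}$, as required.

### 5.4 Upper bound for $q\ge3$

We condition as in Section 5.3. A finite set is *shattered* if each of its subsets is its intersection with a member of $\mathcal A$. The next lemma counts orderings by regions of a hyperplane arrangement, a device used by Cover (1967) [4].

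**Lemma 4.** *Given their cells, any $s$ specified sample points are shattered with probability at most $(CJ/s)^s$.*

*Proof.* We may assume that $s\ge J+1$. At the cost of a factor $\kappa^{2s}$, we may also assume that the points are uniform in their cells.

Consider the real arrays $(a_{ij})_{i\le s,\,j\le q}$ in which each column is strictly ordered like the corresponding coordinate of the points. These arrays form a convex set. If the points are shattered, then by (6) the image of this set under
$$a\mapsto\Big(\sum_ja_{ij}-1\Big)_{i\le s}$$
meets every open orthant of $\mathbb R^s$. A convex set that misses the origin lies in a closed half-space through the origin, and so misses an open orthant. Hence some strictly ordered array lies in the affine space
$$\mathcal H=\Big\{a:\sum_ja_{ij}=1\text{ for all }i\Big\},\qquad\dim\mathcal H=(q-1)s.$$

Put $b=\lceil s/(J+1)\rceil\le2s/(J+1)$. On each axis, split the points in each interval $I_k$ into consecutive groups of size $b$, with the last group possibly smaller. Each axis has at most $2(J+1)$ groups.

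Given the group memberships, the orderings within groups are independent and uniform. By the multinomial theorem, the total number of their combinations is at least
$$\Big(\frac{s!}{(2J+2)^s}\Big)^q\ge\Big(\frac s{2e(J+1)}\Big)^{qs}.$$

There are at most $qsb$ hyperplanes $a_{ij}=a_{i'j}$ with $i$ and $i'$ in the same group on axis $j$. By (A), arrays in $\mathcal H$ realize at most $(2eb)^{(q-1)s}$ combinations of orderings. The ratio of the two counts is at most $(CJ/s)^s$. ∎

Fix a union $\mathcal C$ of cells containing $N$ points, with $1\le N\le Cm$. Let $H_s$ be the number of shattered subsets of size $s$ among these points, and put
$$\Lambda=\max_{1\le s\le N}s^2H_s^{1/s}/N.$$
Lemma 4 gives $EH_s\le(C_1JN/s^2)^s$ for a constant $C_1$. By Markov's inequality, $P(\Lambda>tC_1J)\le\sum_{s\ge1}t^{-s}\le2/t$ for $t\ge2$. Therefore
$$E\sqrt\Lambda\le C\sqrt J.\tag{9}$$

We pass to packing numbers by the random extraction argument of Dudley (1978) [5]. Fix the points. Suppose that $P\ge2$ members of $\mathcal A$ pairwise differ on at least $\Delta\ge1$ of the $N$ points. Retain each point independently with probability $r=\min(1,3\Delta^{-1}\log P)$. With probability at least $1/2$, the $P$ sets remain distinct on the retained points.

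The lemma of Pajor (1985) [12] states that a finite family of sets has no more members than it has shattered subsets, counting the empty set. Taking expectations over the retained points gives
$$\frac P2\le1+\sum_{s\ge1}r^sH_s\le\sum_{s\ge0}\frac{(r\Lambda N)^s}{(s!)^2}\le\exp\big(2\sqrt{r\Lambda N}\big).$$
Substituting the bound on $r$ and solving yields $\log P\le C(1+\Lambda N/\Delta)$.

Given the points, $S(A\cap\mathcal C)$ is a sub-Gaussian process for the square root of the Hamming distance. Dudley's entropy bound ([15], Corollary 2.2.8) and (9) give
$$E\sup_{A\in\mathcal A}S(A\cap\mathcal C)\le CE\int_0^{\sqrt N}\Big(1+\frac{\Lambda N}{\max(\rho,1)^2}\Big)^{1/2}d\rho\le C\sqrt{mJ}\,\log m.$$

It remains to maximize over $\mathcal C$. The union $\mathcal C(A)$ is determined by $(J+1)^q$ linear inequalities in the $q(J+1)$ values of the $a_j$ at the left endpoints of the intervals. By (A), there are at most $e^{CJ\log J}$ possibilities. By (7), the maximization adds at most $C\sqrt{mJ\log J}$. Since $J\le m$ for large $n$, we obtain $E\Psi\le C\sqrt{mL}\log m$. This completes the proof of Theorem 3. ∎

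## 6 Conclusion

Prescribing the kernel and the effective sample size does not preserve the standard normal limit if the transformation of the ranks is left free. Under the assumptions of Section 2, with $m=\lfloor n^\gamma\rfloor$ and $0<\gamma<1$, the orders of $M_n$ are as follows.

| Kernel | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| Gaussian | $(\log n)^{1/2}$ | $(\log n)^{1/2}$ | $(\log n)^{1/2}$ |
| Epanechnikov | $(\log n)^{1/2}$ | $(\log n)^{1/2}$ | between $(\log n)^{1/2}$ and $(\log n\log\log n)^{1/2}$ |
| Uniform | $1$ | $(\log n)^{5/4}$ | between $(\log n)^{5/4}$ and $(\log n)^{3/2}$ |

The two gaps in the last column are not closed here.

The upper bounds also hold for the errors $-\varepsilon_i$, and $\sum_iw_i\ge m$. So for these kernels, any rule that selects the transformations from the data has stochastic error $O_p(m^{-1/2}(\log n)^{3/2})$, without sample splitting. The bias of such a rule is a separate matter and is not treated in this paper.
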